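\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title[Undominated $k$-proportional divisions]{Between fairness and efficiency: the number of cuts of an undominated $k$-proportional division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gale asked whether a pie always has a connected envy-free division that no connected division Pareto-dominates. The answer is known to be negative. We show that it stays negative when fairness is weakened to Ch\`eze's $k$-proportionality and, at the same time, the fair division may use more cuts than its competitors.\\
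For $n$ players and $2\leq k\leq n-1$, we construct a pie, with densities arbitrarily close to uniform, on which every $k$-proportional division with at most $n+(n-k)/26$ cuts is worse for all players than some connected division.\\
Conversely, for all absolutely continuous measures and every $m$, there is an envy-free division with at most $m+4n+1$ cuts such that no division with at most $m$ cuts is better for all players.\\
Hence the number of additional cuts needed in Gale's problem is of order $n$ for envy-freeness, and for $k$-proportionality whenever $k/n$ is bounded away from $1$.

\smallskip
\noindent \textsc{Keywords:} fair division, pie cutting, Pareto optimality, number of cuts.
\end{abstract}

\maketitle

\section*{Introduction}
A heterogeneous good has to be shared among $n$ players. It is called a cake when it is an interval and a pie when it is a circle. Player $i$ evaluates portions with a probability measure $\mu_i$ that has a density. In a \emph{division} $X=(X_1,\ldots,X_n)$ the whole good is distributed, and each share $X_i$ is a finite union of intervals or arcs. Single points are ignored. A \emph{cut} is a point where the owner changes. A division is \emph{connected} when each share is one interval or arc, so a connected division of a pie has at most $n$ cuts.\\

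We use the following notions.
\begin{enumerate}
\item[$\bullet$] $X$ is \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$, and \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$.
\item[$\bullet$] For $2\leq k\leq n$, $X$ is \emph{$k$-proportional} if, for every player $i$ and every set $J$ of $k-1$ other players,
$$(k-1)\,\mu_i(X_i)\geq\sum_{j\in J}\mu_i(X_j).$$
This notion is due to G.~Ch\`eze \cite{Cheze}. It gets weaker as $k$ grows, from envy-freeness at $k=2$ to proportionality at $k=n$.
\item[$\bullet$] $Y$ \emph{dominates} $X$ if $\mu_i(Y_i)\geq\mu_i(X_i)$ for all $i$, with at least one strict inequality. It \emph{strictly dominates} $X$ if all the inequalities are strict.
\end{enumerate}

Ch\`eze constructs a cake on which every connected $(n-1)$-proportional division is dominated by a connected one, and asks whether the obstructions known for envy-freeness always occur already at $k=n-1$. In his example one density vanishes on an interval, and one player gains nothing from the improvement. On a cake these features cannot be avoided. Indeed, a connected envy-free division exists \cite{Stromquist80}. No connected division dominates it strictly, and none dominates it at all if the densities are positive \cite{BTD,Gale93}.

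D.~Gale \cite{Gale93} asked whether pies also have undominated envy-free divisions. They need not \cite{Stromquist07,BBS}. There are two natural remedies: to move along Ch\`eze's scale, and to give the fair division some additional cuts. We study them together.

\begin{Def}
We denote by $e(n,k)$ the least integer $e\geq0$ with the following property. Every pie with $n$ players and positive densities has a $k$-proportional division with at most $n+e$ cuts that no connected division dominates.
\end{Def}

We have $e(n,n)=0$: as in \cite{Cheze}, take a connected proportional division that maximizes the sum of the values. The answer to Gale's question says that $e(n,2)$ can be positive. Our main result is the following.

\begin{Thm}\label{thm:main}
For $2\leq k\leq n-1$ we have
$$\frac{n-k}{26}<e(n,k)\leq 4n+1.$$
\end{Thm}

Thus Gale's obstruction is present at $k=n-1$. Moreover, for every fixed $\theta<1$, the order of $e(n,k)$ is $n$ in the whole range $2\leq k\leq\theta n$. We do not determine the order when $n-k=o(n)$.

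Section~\ref{sec:transfer} reduces the lower bound to a linear problem. We solve this problem in Section~\ref{sec:connected} for connected pieces and in Section~\ref{sec:cuts} with additional cuts. In these examples the densities are as close to uniform as we wish, and the domination is strict. The upper bound is proved in Section~\ref{sec:upper}, for competitors with any prescribed number of cuts.\\

\textbf{Related results}:\\
The closest works are \cite{Cheze} and the answer to Gale's question by W.~Stromquist \cite{Stromquist07} and by J.~Barbanel, S.~Brams and W.~Stromquist \cite{BBS}. From this answer we borrow the idea of using nearly uniform measures, for which efficiency is governed by the sum of the values. W.~Thomson \cite{Thomson} studies the question for more general preferences. E.~Segal-Halevi and B.~Sziklai \cite[Example 5.1]{SHS} give another cake, with vanishing densities, on which envy-freeness and efficiency conflict. All these impossibility results concern connected fair divisions, and give no bound that grows with $n$ on the number of additional cuts.\\
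In the other direction, D.~Weller \cite{Weller} obtains envy-free and Pareto-optimal partitions into measurable sets, without a bound on the number of cuts. R.~Cole and Y.~Tao \cite{ColeTao} obtain envy-free and efficient lotteries by a fixed point argument on welfare weights. Our upper bound also uses such weights, together with the doubly stochastic matrix argument of \cite{Gale84}. The new ingredient is a continuous way of gluing optimal divisions while controlling the number of cuts.

\section{First properties}

We call a real $n\times n$ matrix $(v_{ij})$ \emph{$k$-proportional} if $(k-1)v_{ii}\geq\sum_{j\in J}v_{ij}$ whenever $i\notin J$ and $|J|=k-1$. A division is $k$-proportional exactly when its sharing matrix $\big(\mu_i(X_j)\big)$ is. The property is preserved when we add a constant to a row or multiply a row by a positive number. In particular, our examples need not be normalized.

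\begin{Lem}\label{lem:matrix}
Let $(v_{ij})$ be $k$-proportional.
\begin{enumerate}
\item[(a)] Each $v_{ii}$ is at least the mean of row $i$.
\item[(b)] Let $B$ be a set of $k$ indices such that $v_{ij}=v_{jj}$ for all $i,j\in B$. Then the $v_{ii}$ with $i\in B$ are equal, and $v_{ij}\leq v_{ii}$ for every $i\in B$ and every $j$.
\end{enumerate}
\end{Lem}

\begin{proof}
For (a), average over $J$. For (b), first take $i\in B$ with $v_{ii}$ minimal and $J=B\setminus\{i\}$. This gives the equality. Then, for $i\in B$ and $j\notin B$, let $J$ consist of $j$ and $k-2$ elements of $B\setminus\{i\}$.
\end{proof}

\begin{Lem}\label{lem:strict}
Suppose that the densities are positive and that $X$ is proportional. If $Y$ dominates $X$, then we can move the cuts of $Y$ so that it strictly dominates $X$.
\end{Lem}

\begin{proof}
All the shares of $Y$ have positive length. If some player is not strictly better off, then some cut separates such a player from one who is. A small displacement of this cut makes both strictly better off. We repeat this as long as necessary.
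\end{proof}

\begin{Rem}\label{rem:compact}
Any sequence of divisions with at most $M$ cuts has a subsequence along which the order of the owners is constant and the cuts converge. The limit is a division with at most $M$ cuts, and the integral of a fixed integrable function over each share converges.
\end{Rem}

\section{Nearly uniform pies}\label{sec:transfer}

In this section and the next two, the pie is $S=\mathbb{R}/n\mathbb{Z}$ with $n\geq3$, and $|\cdot|$ denotes length. A division is \emph{balanced} when every share has length $1$. When all players are served, the number of cuts equals the total number of maximal arcs in the shares.

Let $f_1,\ldots,f_n$ be step functions on $S$. For a division $R$ we set
$$\alpha^R_{ij}=\int_{R_j}f_i,\qquad W(R)=\sum_i\alpha^R_{ii}.$$
Consider the densities $1+\varepsilon f_i$, and move the cuts of a balanced division $R$ slightly, so that each player $j$ gets the value $1+\varepsilon u_j$. To first order, player $i$ then values share $j$ at $1+\varepsilon v_{ij}$, where
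\begin{equation}\label{eq:v}
v_{ij}=u_j+\alpha^R_{ij}-\alpha^R_{jj}.
\end{equation}

\begin{Def}
We denote by $\U_R$ the set of all $u\in\mathbb{R}^n$ such that $\sum_iu_i=W(R)$ and the matrix \eqref{eq:v} is $k$-proportional.
\end{Def}

By Lemma~\ref{lem:matrix}(a), every $u\in\U_R$ satisfies
\begin{equation}\label{eq:bounded}
u_i\geq\frac1n\int_Sf_i .
\end{equation}
Hence $\U_R$ is compact.

\begin{Prop}\label{prop:transfer}
Let $r\geq0$ be an integer, and let $P$ and $Q$ be balanced connected divisions with no common cut. Assume the following.
\begin{enumerate}
\item[(H1)] Among balanced divisions with at most $n+r$ cuts, the maximizers of $W$ are exactly $P$ and $Q$.
\item[(H2)] There are $4r+1$ disjoint pairs $\{i,j\}$ of players, neighbours in both $P$ and $Q$, such that $(u_i,u_j)\neq(u'_i,u'_j)$ for all $u\in\U_P$ and $u'\in\U_Q$.
\end{enumerate}
Then there are step densities, arbitrarily close to $1$ in the uniform norm, for which every $k$-proportional division with at most $n+r$ cuts is strictly dominated by a connected division.
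\end{Prop}

The idea is to break the tie between $P$ and $Q$ with small rewards for cutting at certain points. Near $P$ we reward the values that are fair for $Q$, and near $Q$ those that are fair for $P$. A fair division then misses too many rewards.

\begin{proof}
Let $W^*=W(P)=W(Q)$.\\

\emph{The densities.} By compactness there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
\max\big(|u_i-u'_i|,|u_j-u'_j|\big)\geq\delta
\end{equation}
for each pair of (H2) and all $u\in\U_P$, $u'\in\U_Q$. Choose $\Lambda\geq\delta$ such that $\sum_i|u_i-\alpha^R_{ii}|\leq\Lambda$ for all $u\in\U_P\cup\U_Q$ and $R\in\{P,Q\}$. In each of the disjoint sets $\U_P$ and $\U_Q$ choose a finite $\delta/(10n)$-net for the maximum norm. List the chosen points as $u^1,u^2,\ldots$ We put $R^t=Q$ if $u^t\in\U_P$, and $R^t=P$ if $u^t\in\U_Q$.

Let $\varepsilon>0$ be small. For each $t$ we build a connected division $T^t$, called a \emph{template}. We keep one cut of $R^t$ and the order of the players, and give player $i$ the length $1+\varepsilon(u^t_i-\alpha^{R^t}_{ii})$. These lengths add up to $n$, and each cut moves by at most $\Lambda\varepsilon$. We then rotate the division by $5\Lambda t\varepsilon$. For small $\varepsilon$, cuts of different templates are at distance at least $3\Lambda\varepsilon$.

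Let $G_i:S\to[-1,1]$ be the continuous function which equals
\begin{itemize}
\item[-] $1$ within distance $\delta\varepsilon/8$ of the right end of each arc $T^t_i$,
\item[-] $-1$ within distance $\delta\varepsilon/8$ of the left end of each arc $T^t_i$,
\item[-] $0$ at distance at least $\delta\varepsilon/4$ from all these ends,
\end{itemize}
and which is affine on the remaining intervals. The measure $\mu_i$ has density
$$1+\varepsilon f_i+\varepsilon^{3/2}G_i'=1+O(\sqrt\varepsilon).$$
Here and below, the implied constants do not depend on $\varepsilon$. The \emph{reward} of an arc $[x,y]$ owned by $i$ is $G_i(y)-G_i(x)$. It lies in $[-2,2]$.\\

Suppose that, along a sequence $\varepsilon\to0$, there is a $k$-proportional division $X=X^\varepsilon$ with at most $n+r$ cuts that no connected division strictly dominates.\\

\emph{The limit of $X$ is $P$ or $Q$.} Lemma~\ref{lem:matrix}(a) gives $\mu_i(X_i)\geq\mu_i(S)/n$, so $|X_i|\geq1-O(\varepsilon)$. The lengths add up to $n$, hence $|X_i|=1+O(\varepsilon)$. Write $\mu_i(X_i)=1+\varepsilon u^\varepsilon_i$, and let $\Gamma$ be the sum of the rewards of the maximal arcs of $X$. Then
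\begin{equation}\label{eq:sum}
\sum_iu_i^\varepsilon=W(X)+\sqrt\varepsilon\,\Gamma .
\end{equation}
Along a subsequence, $u^\varepsilon$ tends to a vector $u$ and $X$ tends to a balanced division $X^0$ with at most $n+r$ cuts. We have $\sum_iu_i=W(X^0)\leq W^*$.

Suppose that $\sigma=(W^*-W(X^0))/n$ is positive. Move the cuts of $P$ by $O(\varepsilon)$ so that player $i$ has length $1+\varepsilon(u_i+\sigma-\alpha^P_{ii})$. This player gets $1+\varepsilon(u_i+\sigma)+o(\varepsilon)$, so $X$ is strictly dominated for small $\varepsilon$. Therefore $\sigma=0$. By (H1) and symmetry we may assume that $X^0=P$.

Now $(|X_i|-1)/\varepsilon$ tends to $u_i-\alpha^P_{ii}$, and the $k$-proportional matrix $\big((\mu_i(X_j)-1)/\varepsilon\big)$ tends to the matrix \eqref{eq:v} with $R=P$. Thus $u\in\U_P$.\\

\emph{We have $\Gamma\leq2n-1$ for small $\varepsilon$.} Select a longest maximal arc in each share, and call the other maximal arcs \emph{extra}. There are at most $r$ extra arcs. Call a pair $\{i,j\}$ of (H2) \emph{intact} if $X_i$ and $X_j$ are single arcs with a common end.

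If a pair is not intact, then either one of its players owns an extra arc, or the gap between $X_i$ and $X_j$ contains a maximal arc. In the second case this arc is extra, since the length of the gap tends to $0$. An extra arc accounts for at most one pair of each kind. Hence at least $2r+1$ pairs are intact.

Suppose that both arcs of an intact pair $\{i,j\}$ have reward greater than $1$. Then each end of $X_i$ is within $\delta\varepsilon/4$ of the corresponding end of some arc $T^t_i$, and likewise for $j$. All the templates involved have $R^t=P$, because the ends tend to cuts of $P$. If the two ends of $X_i$ belonged to different templates, we would have
$$\big||X_i|-1\big|\geq(5\Lambda-2\Lambda-\delta/2)\varepsilon>2\Lambda\varepsilon,$$
which contradicts $|u_i-\alpha^P_{ii}|\leq\Lambda$. The same holds for $X_j$. As the two arcs have a common end, a single template $T^t$ is involved. Comparing lengths, we find that $|u_i-u^t_i|$ and $|u_j-u^t_j|$ are at most $\delta/2+o(1)$. Since $u\in\U_P$ and $u^t\in\U_Q$, this contradicts \eqref{eq:delta}.

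So each intact pair has an arc with reward at most $1$, and
$$\Gamma\leq2(n+r)-(2r+1)=2n-1 .$$

\emph{A better division.} For each $i$, multiply the lengths of the arcs of $X_i$ by $1/|X_i|$, keeping their order and one cut. The result is balanced and has at most $n+r$ cuts, and each cut has moved by $O(\varepsilon)$. Hence $W(X)\leq W^*+O(\varepsilon)$. Put $\sigma_\varepsilon=(W^*-\sum_iu_i^\varepsilon)/n$. This number tends to $0$, and \eqref{eq:sum} gives
$$\sigma_\varepsilon\geq-\Big(2-\frac1n\Big)\sqrt\varepsilon-O(\varepsilon).$$
Choose $u^t\in\U_P$ within $\delta/(10n)$ of $u$, so that $R^t=Q$. Let $Y$ be the connected division which has the same order as $T^t$, one cut in common with it, and the lengths
$$|Y_i|=1+\varepsilon(u^\varepsilon_i+\sigma_\varepsilon-\alpha^Q_{ii}).$$
Its cuts are within $(\delta/10+o(1))\varepsilon$ of those of $T^t$, so every arc of $Y$ has reward $2$. Also $\int_{Y_i}f_i=\alpha^Q_{ii}+O(\varepsilon)$. For every $i$ and small $\varepsilon$ we obtain
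$$\mu_i(Y_i)-\mu_i(X_i)=\varepsilon\sigma_\varepsilon+2\varepsilon^{3/2}+O(\varepsilon^2)\geq\frac{\varepsilon^{3/2}}{n}-O(\varepsilon^2)>0 .$$
This contradicts the choice of $X$.
\end{proof}

\section{$k$-proportionality, domination and connected pieces}\label{sec:connected}

The pies of \cite{Stromquist07,BBS} rule out envy-freeness. Our first application rules out the weakest notion of the scale beyond proportionality.

\begin{Thm}\label{thm:connected}
For every $n\geq3$ there is a pie, with step densities arbitrarily close to uniform, on which every connected $(n-1)$-proportional division is strictly dominated by a connected division.
\end{Thm}

\begin{proof}
We check the hypotheses of Proposition~\ref{prop:transfer} with $k=n-1$, $r=0$, $P_i=[i-1,i]$ and $Q_i=P_i+1/2$.

Let $\tau=1/(10n^2)$, and let $L$ be the matrix with diagonal entries $(n-1)\tau$ and all other entries $-\tau$. We obtain $\alpha^P$ from $L$ by adding $(1,1-n,1,\ldots,1)$ to the first row. We obtain $\alpha^Q$ from $L$ by adding $(1-n,1,1,\ldots,1)$ to the second row. In both matrices the rows sum to zero. In both, the identity is the only permutation $\pi$ that maximizes $\sum_i\alpha_{i\pi(i)}$, and the maximum is
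$$W^*=1+n(n-1)\tau<11/10 .$$

To realize these matrices, let $\Phi_i$ be the continuous function on $S$ which is affine between consecutive multiples of $1/4$, vanishes at the odd multiples of $1/4$, and satisfies
$$\Phi_i(j)=\sum_{l\leq j}\alpha^P_{il},\qquad\Phi_i(j+1/2)=\sum_{l\leq j}\alpha^Q_{il}\qquad(0\leq j\leq n).$$
We take $f_i=\Phi_i'$.

A balanced division with at most $n$ cuts consists of $n$ unit arcs. Its cuts are obtained from those of some $R\in\{P,Q\}$ by a rotation of size $d\leq1/4$. The value of $W$ is then $(1-4d)\sum_i\alpha^R_{i\pi(i)}$ for a permutation $\pi$. This proves (H1).

Let $u\in\U_P$. By \eqref{eq:bounded} all $u_i$ are nonnegative, so $u_1+u_2\leq W^*$. The rows of the matrix \eqref{eq:v} sum to zero. Therefore the condition for $i=1$ and $J=\{3,\ldots,n\}$ reads $(n-1)u_1+v_{12}\geq0$. As $v_{12}\leq u_2+1-n$, we get
$$(n-2)u_1\geq n-1-W^*,\qquad\text{and so}\quad u_1>9/10 .$$
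In the same way every $u'\in\U_Q$ has $u'_2>9/10$, hence $u'_1<1/5$. Thus (H2) holds with the pair $\{1,2\}$.
\end{proof}

\section{$k$-proportionality, domination and additional cuts}\label{sec:cuts}

The previous proof uses in an essential way that all the cuts rotate together. To resist additional cuts, we arrange some players in a long chain. The chain has two positions, and any intermediate position disconnects many of its members.

\begin{Thm}\label{thm:cuts}
For $2\leq k\leq n-1$ there is a pie, with step densities arbitrarily close to uniform, on which every $k$-proportional division with at most $n+(n-k)/26$ cuts is strictly dominated by a connected division.
\end{Thm}

\begin{proof}
Let $r=\lfloor(n-k)/26\rfloor$. A $k$-proportional division with at most $n$ cuts is connected and $(n-1)$-proportional, so the case $r=0$ follows from Theorem~\ref{thm:connected}. Assume that $r\geq1$. We again apply Proposition~\ref{prop:transfer}.\\

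\emph{The construction.} Let $a=8r+4$ and $b=a+k$. Apart from players $1$ and $2$ there are three groups,
$$A=\{3,\ldots,a\},\qquad B=\{a+1,\ldots,b\},\qquad C=\{b+1,\ldots,n\}.$$
The group $C$ is the chain. It has at least $18r-4\geq7(r+1)$ members. We take $P_i=[i-1,i]$ and
\begin{align*}
Q_1&=[a+\tfrac12,a+\tfrac32], & Q_i&=P_i+\tfrac12\quad(i\in A),\\
Q_2&=[a+\tfrac32,a+\tfrac52], & Q_i&=P_i+\tfrac52\quad(i\in B\cup C).
\end{align*}
Thus, starting from the point $5/2$, the order in $Q$ is $A,1,2,B,C$.

Each player $i\leq b$ has a level $y_i$, given by
$$y_1=y_2=1,\qquad y_i=(2k)^{2-i}\quad(i\in A),\qquad y_i=0\quad(i\in B).$$
Let $h$ be the function equal to $y_i$ on $P_i$ for $i\leq b$, and to $0$ elsewhere. Let $H=[a+\frac12,a+1]$. This arc lies in $P_{a+1}$ and in $Q_1$. We define a zone $Z_i$ and a function $g_i$ for each player:
$$\begin{array}{lll}
i\leq b:&Z_i=[0,b+\frac52],&g_i=\min(0,y_i-h)+y_i\one_H,\\[3pt]
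b<i<n:&Z_i=P_i\cup Q_i,&g_i=0,\\[3pt]
i=n:&Z_n=P_n\cup Q_n,&g_n=\frac12\one_{P_n}.
\end{array}$$
Finally, for a large $K$ and a small $\tau>0$, we set
$$f_i=g_i-K\,\one_{S\setminus Z_i}-\tau\,\one_{S\setminus(P_i\cup Q_i)} .$$
The only nonzero diagonal entries of $\alpha^P$ and $\alpha^Q$ are $\alpha^P_{nn}=\alpha^Q_{11}=1/2$. Hence $W(P)=W(Q)=1/2$.\\

\emph{The choice of $K$.} Fix the sequence of owners and, for each cut, an interval $[p/2,(p+1)/2]$ containing it, with $p$ an integer. Allowing cuts to coincide, we parametrize in this way the balanced divisions with at most $n+r$ cuts by finitely many polytopes. On each of them, $W$ and $V(X)=\sum_i|X_i\setminus Z_i|$ are affine.

Choose $K$, independently of $\tau$, such that $KV>n$ at every vertex where $V>0$. Since $g_i\leq1$, we have $W<0$ at such a vertex. A maximizer of $W$ is a convex combination of maximizing vertices. So every maximizer $X$ satisfies $X_i\subset Z_i$ for all $i$.\\

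\emph{Proof of} (H1). Let $X$ be a maximizer. For $i\in C$ the unit arcs $P_i$ and $Q_i$ do not touch, so a connected share $X_i$ equals one of them. Moreover, as long as all the indices are in $C$,
\begin{equation}\label{eq:chain}
Q_i\subset P_{i+2}\cup P_{i+3},\qquad P_i\subset Q_{i-3}\cup Q_{i-2},
\end{equation}
and $Q_i$ overlaps both $P_{i+2}$ and $P_{i+3}$.

At most $r$ shares are disconnected, so seven consecutive players of $C$ have connected shares. Either the first three of them hold their arcs of $P$, or one of these three, say $i$, holds $Q_i$. In the latter case $i+2$ and $i+3$, and then $i+4$, hold their arcs of $Q$. We have two cases.

First, suppose that three consecutive players of $C$ hold their arcs of $P$. By the first inclusion in \eqref{eq:chain} and descending induction, so do all earlier players of $C$. In particular the chain holds $[b,b+3]$, and the players $1,\ldots,b$ share exactly $[0,b]$. As $g_i\leq y_i-h$ for these players,
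$$\sum_{i\leq b}\int_{X_i}g_i\leq\sum_{i\leq b}y_i-\int_0^bh=0 .$$
The chain contributes at most $1/2$. Since $W(X)\geq1/2$ and $\tau>0$, it follows that $X_i\subset P_i\cup Q_i$ for all $i$. The chain has no part of $[0,b]$, so $X_i\subset[i-1,n]$ for all $i$. This gives successively $X_n=P_n$, $X_{n-1}=P_{n-1}$, and so on. Thus $X=P$.

Second, suppose that three consecutive players of $C$ hold their arcs of $Q$. By the second inclusion in \eqref{eq:chain} and induction, so do all later players of $C$. Hence $n-2$, $n-1$ and $n$ hold their arcs of $Q$, and the chain contributes $0$. The other players contribute at most $1/2$, because $g_i\leq\one_H$ for $i\leq b$. Again it follows that $X_i\subset P_i\cup Q_i$ for all $i$. Now $P_i\setminus Q_i$ is covered by $Q_{n-2},Q_{n-1},Q_n,Q_1,\ldots,Q_{i-1}$. By induction on $i$ we get $X=Q$.\\

\emph{Proof of} (H2). We use the $4r+1$ pairs $\{3,4\},\{5,6\},\ldots,\{a-1,a\}$, which are neighbours in both divisions. It is enough to treat $\tau=0$. Indeed, by \eqref{eq:bounded} the sets $\U_P$ and $\U_Q$ stay bounded as $\tau\to0$, so a failure of (H2) for arbitrarily small $\tau$ would pass to the limit.

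Let $\tau=0$ and let $u\in\U_R$, where $R\in\{P,Q\}$. The $k$ players of $B$ have the same function $f_i$. By Lemma~\ref{lem:matrix}(b) their coordinates have a common value $u_B$, and $v_{ij}\leq u_B$ for all $i\in B$ and all $j$.

Suppose that $R=P$, and let $j\in A$. For $i\in B$ we have $v_{ij}=u_j-y_j$. We also have $v_{ji}=u_B$, except that $v_{j,a+1}=u_B+y_j/2$. We apply the condition of player $j$ to $k-1$ members of $B$ including $a+1$. Together these facts give
$$u_B+\frac{y_j}{2(k-1)}\leq u_j\leq u_B+y_j .$$
By the choice of the levels, $u_3>u_4>\cdots>u_a$.

Suppose that $R=Q$, and let $j\in A$. For $i\in B$ we have
$$v_{i2}=u_2,\qquad v_{2i}=v_{ji}=u_B,\qquad v_{2j}=u_j .$$
The first equality gives $u_2\leq u_B$. The condition of player $2$, applied to $j$ and $k-2$ members of $B$, gives $(k-1)u_2\geq u_j+(k-2)u_B$. Hence $u_j\leq u_B$. The condition of player $j$, applied to $k-1$ members of $B$, gives $u_j\geq u_B$. Thus $u_3=u_4=\cdots=u_a$.

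So the two coordinates of each pair are different on $\U_P$ and equal on $\U_Q$. This proves (H2).
\end{proof}

\begin{Rem}
The conclusion survives all sufficiently small changes of the densities in $L^1$. Otherwise Remark~\ref{rem:compact} would give a sequence of exceptions converging to a $k$-proportional division for the original densities. A connected division strictly dominates this limit, hence also the late terms of the sequence. In particular the densities can be taken smooth.
\end{Rem}

\section{Envy-freeness with few additional cuts}\label{sec:upper}

Weller's theorem \cite{Weller} reconciles envy-freeness with efficiency when cuts are free. We now show that a linear number of additional cuts is enough, however many cuts the competitors have.

\begin{Thm}\label{thm:upper}
For all absolutely continuous probability measures $\mu_1,\ldots,\mu_n$ on a cake and every integer $m\geq0$, there is an envy-free division with at most $m+4n$ cuts that no division with at most $m$ cuts strictly dominates. On a pie the same holds with $m+4n+1$ cuts.
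\end{Thm}

We give a weight to each player and a price to each cut. Two divisions that are optimal for these data can be glued at any point, at the price of one cut. Only $n$ gluings are needed to make the choice of a division continuous, and a fixed point argument then selects the weights and the price.

\begin{proof}
The case of a pie follows by opening it at a point, so we consider the cake $[0,1]$. Let $\Delta$ be the simplex of weights $w\geq0$ with $\sum_iw_i=1$, and put $E_w(Y)=\sum_iw_i\mu_i(Y_i)$. Fix $0<\eta<1/n$ and let $D=\Delta\times[\eta,1]$. This polytope has dimension $n$.

For a division $Y$, let $N_Y(x)$ be the number of its cuts in $(0,x]$. For $p=(w,\gamma)\in D$ we set
$$\Pi_p(Y,x)=\sum_iw_i\mu_i(Y_i\cap[0,x])-\gamma N_Y(x),$$
and we call $\Pi_p(Y,1)$ the \emph{profit} of $Y$. Some division without cuts has positive profit, and a division with positive profit has fewer than $1/\gamma$ cuts. By Remark~\ref{rem:compact} the profit attains a maximum $\Pi^*_p$.\\

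\emph{A continuous family.} Triangulate $D$ into simplices of $\ell^1$-diameter at most $\eta^2$, and order the vertices once and for all. At each vertex choose a division of maximal profit in which the players of weight zero receive nothing. This is possible, since their shares can be handed to a player of positive weight without creating cuts.

Let $p=(w,\gamma)\in D$. Let $\lambda_0,\ldots,\lambda_q$ be its positive barycentric coordinates, listed in the order of the vertices, and let $Y^0,\ldots,Y^q$ be the corresponding divisions. We have $q\leq n$. Inside a simplex, the profit of a division with at most $1/\eta$ cuts varies by at most $\eta$. Therefore
\begin{equation}\label{eq:near}
\Pi_p(Y^s,1)\geq\Pi_p^*-2\eta .
\end{equation}
Put $x_s=\lambda_0+\cdots+\lambda_{s-1}$, and let $X(p)$ be the division which agrees with $Y^s$ on $[x_s,x_{s+1}]$. The numbers $\mu_i(X_j(p))$ are continuous in $p$, and $X_j(p)$ is empty when $w_j=0$. The division $X(p)$ has at most $N(p)+n$ cuts, where
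$$N(p)=\sum_{s=0}^q\big(N_{Y^s}(x_{s+1})-N_{Y^s}(x_s)\big).$$

For $1\leq s\leq q$, consider the division which follows $Y^s$ up to $x_s$ and $Y^{s-1}$ afterwards. Its profit is at most $\Pi_p^*$, so
$$\Pi_p(Y^s,x_s)+\Pi_p(Y^{s-1},1)-\Pi_p(Y^{s-1},x_s)-\gamma\leq\Pi^*_p .$$
With \eqref{eq:near} this gives $\Pi_p(Y^{s-1},x_s)-\Pi_p(Y^s,x_s)\geq-\gamma-2\eta$. Hence
\begin{align*}
E_w(X(p))-\gamma N(p)&=\Pi_p(Y^q,1)+\sum_{s=1}^q\big(\Pi_p(Y^{s-1},x_s)-\Pi_p(Y^s,x_s)\big)\\
&\geq\Pi^*_p-n\gamma-2(n+1)\eta .
\end{align*}
For every division $Z$ with at most $m$ cuts we deduce that
\begin{equation}\label{eq:beat}
E_w(X(p))\geq E_w(Z)+\gamma\big(N(p)-m-n\big)-2(n+1)\eta .
\end{equation}

We also need a continuous substitute for $N(p)$. For each division $Y$ chosen at a vertex, let $\tilde N_Y$ be the piecewise affine function with value $0$ at $0$, value $j-1$ at the $j$-th cut, and value $N_Y(1)$ at $1$. Then $0\leq N_Y-\tilde N_Y\leq1$. Define $\tilde N(p)$ as $N(p)$, with $\tilde N_Y$ in place of $N_Y$. This function is continuous. Each of the points $x_1,\ldots,x_q$ contributes an error of at most $1$, so
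\begin{equation}\label{eq:count}
|\tilde N(p)-N(p)|\leq n .
\end{equation}
When $\gamma=1$ the divisions $Y^s$ have no cuts, so $\tilde N(p)=0$.\\

\emph{A fixed point.} For each player $i$, let $d_{i1}(p),\ldots,d_{in}(p)$ have sum $1$ and be proportional to the numbers
$$\max\Big(0,\ \eta+\mu_i(X_j(p))-\max_l\mu_i(X_l(p))\Big),\qquad j=1,\ldots,n .$$
Put $d_j=\sum_id_{ij}$. These functions are continuous, and $\sum_jd_j=n$. As $\eta<1/n$, we have $d_j=0$ whenever $w_j=0$. Consider the vector field
$$F(p)=\big(-d_1(p),\ldots,-d_n(p),\ \tilde N(p)-m-2n\big).$$
By Brouwer's theorem, the map sending $p$ to the point of $D$ nearest to $p+F(p)$ has a fixed point $p=(w,\gamma)$. This point maximizes the linear form $p'\mapsto\langle F(p),p'\rangle$ on $D$.

In particular $d_j$ is minimal whenever $w_j>0$. If some weight were zero, this minimum would be $0$ and all the $d_j$ would vanish, which is impossible. So all the $d_j$ are equal, and $(d_{ij})$ is doubly stochastic. By Birkhoff's theorem there is a permutation $\pi$ with $d_{i\pi(i)}>0$ for all $i$. The division $X^\eta_i=X_{\pi(i)}(p)$ satisfies
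$$\mu_i(X^\eta_i)\geq\mu_i(X^\eta_j)-\eta\quad\text{for all }i,j,$$
and consequently $E_w(X^\eta)\geq E_w(X(p))-\eta$.

We turn to the last coordinate. If $\tilde N(p)>m+2n$, then $\gamma=1$ and $\tilde N(p)=0$, which is absurd. So \eqref{eq:count} gives $N(p)\leq m+3n$, and $X^\eta$ has at most $m+4n$ cuts. If $\tilde N(p)=m+2n$, then $N(p)\geq m+n$. If $\tilde N(p)<m+2n$, then $\gamma=\eta$. In both cases \eqref{eq:beat} yields
$$E_w(X^\eta)\geq E_w(Z)-(m+3n+3)\eta$$
for every $Z$ with at most $m$ cuts.

Finally, let $\eta\to0$ along a sequence for which $w$ and $X^\eta$ converge. The limit $X$ is envy-free and has at most $m+4n$ cuts. For the limit weights, $E_w(X)\geq E_w(Z)$ whenever $Z$ has at most $m$ cuts. Hence no such $Z$ strictly dominates $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:cuts}. An envy-free division is $k$-proportional, so the upper bound follows from Theorem~\ref{thm:upper} with $m=n$ and Lemma~\ref{lem:strict}.
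\end{proof}

\section{Conclusion}
On a pie, the conflict between $(n-1)$-proportionality and efficiency does not depend on vanishing densities or on indifferent players. It occurs arbitrarily close to the uniform measure, and it is stable under perturbation.

We have measured this conflict by the number of cuts needed to remove it. The number is zero for proportionality and positive at every other point of the scale. When $k/n$ is bounded away from $1$, it is of the same order as for envy-freeness.\\

Two questions remain. For $k=n-1$ our bounds give only $1\leq e(n,n-1)\leq4n+1$. Is $e(n,k)$ of order $n-k$ for all $k$? For envy-freeness, we have not tried to optimize the constants $1/26$ and $4$. Does $e(n,2)/n$ have a limit, and what is it?

\begin{thebibliography}{99}

\bibitem{BBS}
J.~B. Barbanel, S.~J. Brams, and W.~Stromquist.
Cutting a pie is not a piece of cake.
\emph{Amer. Math. Monthly}, 116:496--514, 2009.

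\bibitem{BTD}
M.~Berliant, W.~Thomson, and K.~Dunz.
On the fair division of a heterogeneous commodity.
\emph{J. Math. Econom.}, 21:201--216, 1992.

\bibitem{Cheze}
G.~Ch\`eze.
Between proportionnality and envy-freeness: $k$-proportionality.
arXiv:2509.12903, 2025.

\bibitem{ColeTao}
R.~Cole and Y.~Tao.
On the existence of Pareto efficient and envy-free allocations.
\emph{J. Econom. Theory}, 193:105207, 2021.

\bibitem{Gale84}
D.~Gale.
Equilibrium in a discrete exchange economy with money.
\emph{Internat. J. Game Theory}, 13:61--64, 1984.

\bibitem{Gale93}
D.~Gale.
Mathematical entertainments.
\emph{Math. Intelligencer}, 15(1):48--52, 1993.

\bibitem{SHS}
E.~Segal-Halevi and B.~Sziklai.
Resource-monotonicity and population-monotonicity in connected cake-cutting.
arXiv:1703.08928, 2017.

\bibitem{Stromquist80}
W.~Stromquist.
How to cut a cake fairly.
\emph{Amer. Math. Monthly}, 87:640--644, 1980.

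\bibitem{Stromquist07}
W.~Stromquist.
A pie that can't be cut fairly.
In \emph{Fair Division}, Dagstuhl Seminar Proceedings 07261, 2007.

\bibitem{Thomson}
W.~Thomson.
Children crying at birthday parties. Why?
\emph{Econom. Theory}, 31:501--521, 2007.

\bibitem{Weller}
D.~Weller.
Fair division of a measurable space.
\emph{J. Math. Econom.}, 14:5--17, 1985.

\end{thebibliography}

\end{document}
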